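# The Right Noise Makes Noise-Contrastive Learning Polynomially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Contrastive Estimation (NCE) fits a density by classifying data against noise. The noise has so far been optimized for asymptotic variance, where no choice improves on the data distribution by more than a factor of four. We optimize it instead for the number of stochastic gradient steps needed from a random start, and find gains that are polynomial in the dimension $d$. Our model has one hidden direction, whose first non-Gaussian moment has order $k\ge3$. Whatever the step sizes, about $d^{k-1}$ steps are needed with moment-matched Gaussian noise, with the current model as noise, with the plug-in variance-optimal noise, and with maximum likelihood. The best noise needs order $d^{k/2}$ steps, times $\log d$ for even $k$. We determine this optimum with its leading constant, over all adaptive noises that are symmetric about the current estimate, and give a noise attaining it in closed form. For $k=3,4$ and under explicit conditions, a Gaussian noise whose variance is off by $c/\sqrt d$ already has the optimal order. The same offset in the opposite direction prevents learning in polynomial time.

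## 1 Introduction

Many methods for learning a data distribution work by comparison. In Noise-Contrastive Estimation (Gutmann and Hyvärinen, 2012), a logistic classifier separates data from artificial noise, and its logit contains the density being fitted. The user must choose the noise. The usual advice is to make it resemble the data, either by matching moments or by updating it towards the current fit (Goodfellow et al., 2014; Gao et al., 2020).

Chehab, Gramfort and Hyvärinen (2022) turned this choice into an optimization problem. They took data to be abundant and computation to be scarce, fixed the total number $T$ of data and noise points, and minimized the asymptotic mean-squared error. They found that the best noise differs from the data, and suggested that a better noise might also accelerate training.

Their criterion leaves little room for improvement. With noise equal to the data and balanced classes, the error is already only four times the Cramér–Rao bound for $T$ observations. Their later study accordingly describes the gain as modest (Chehab et al., 2023).

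Asymptotic variance, however, describes an estimator that is already near the truth. In high dimension, a gradient method can spend almost its whole budget getting there. We therefore ask which noise minimizes the budget *including this search*. We answer the question for a standard model of unsupervised feature learning, with three conclusions:

1. The matched noises used in practice are slower than the best noise by a power of the dimension. So is online maximum likelihood.
2. A fixed Gaussian noise with a slightly wrong variance can close this gap, provided the error has the right sign.
3. The minimal budget and an optimal noise can be computed exactly. This noise *divides* the model density by a score, whereas the variance-optimal noise multiplies by it.

Section 2 gives the setting and earlier work. Section 3 states the results, first for Gaussian noise and then in general. Section 4 discusses their scope, and Section 5 concludes. The proofs are in the Supplementary Material.

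**Notation.** We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, $\sigma$ for the logistic function, and $\mathrm{He}_j$ for the monic Hermite polynomials. The noise density is $p_n$ and the noise-data ratio is $\nu$. Unless stated otherwise, $z$ and $\varrho$ inside a plain expectation $\mathbb E$ are independent standard normal variables. Limits are taken as $d\to\infty$, and the positive constants $c,C$ do not depend on $d$.

## 2 Background

### 2.1 Definition of online NCE

Consider the normalized family
$$p_u(x)=\varphi(x)\,r(u\cdot x),\qquad |u|=1,\qquad f=\log r,$$
with data drawn from $p_v$ for an unknown unit vector $v$. This is non-Gaussian component analysis (Blanchard et al., 2006), or ICA with one non-Gaussian source.

The function $r$ is fixed, positive and smooth, with $\mathbb E\,r(z)=1$. We assume that $r$ and each of its derivatives are bounded, and that $|f'(z)|\le C(1+|z|)$.

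Put $\kappa_j=\mathbb E[r(z)\mathrm{He}_j(z)]$. Let $k$ be the first $j\geq1$ with $\kappa_j\ne0$, and write $\kappa=\kappa_k$. We assume the data are centered and whitened, so $k\ge3$. For $k=3$ and $k=4$, $\kappa$ is the skewness and the excess kurtosis respectively. Write
$$k-1=a+2B,\qquad a\in\{0,1\},$$
so that $a=1$ exactly when $k$ is even.

Given the current estimate $u$, decompose a sample $x$ as
$$z=u\cdot x,\qquad y=x-zu,\qquad Q=|y|^2,\qquad \varrho=\frac{Q-d}{\sqrt{2d}}.$$
Each step draws a fresh data point with probability $\pi=1/(1+\nu)$, and a noise point otherwise. It then takes a spherical gradient step of size $\eta\ge0$ on the logistic loss of the discriminator $p_u/(p_u+\nu p_n)$, holding $p_n$ fixed. With $w=\nu p_n/(p_u+\nu p_n)$, the update is
$$u\leftarrow\frac{u+\eta Gy}{|u+\eta Gy|},\qquad G=\begin{cases}w\,f'(z)&\text{for a data point},\\-(1-w)f'(z)&\text{for a noise point}.\end{cases}\tag{1}$$
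The number of steps is thus the budget $T$ of Chehab et al. (2022). Online maximum likelihood is (1) with $\pi=1$ and $w\equiv1$.

### 2.2 High-dimensional analysis

We cannot allow $p_n=p_v$, since evaluating that density would reveal $v$ to the learner. We allow every noise that singles out no direction other than the current estimate.

A **rule** chooses at each step a ratio $\nu_t$, a step size $\eta_t$, and a noise density that depends on $x$ only through $(z,Q)$. In our lower bounds, these choices may depend on the whole past and even on $v$. In our upper bounds, they are fixed in advance.

Progress is measured by the overlap $m_t=u_t\cdot v$. Following Ben Arous et al. (2021), we take $u_0$ uniform on the hemisphere $m_0>0$. Of two antipodal random starts, one lies there.

- A rule **succeeds in $T$ steps** on the event that $m_t\ge1/2$ at a prescribed time $t\le T$.
- A rule **fails for $T$ steps** if $\mathbb P(\max_{t\le T}m_t\ge1/2)\to0$.

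The lower bounds use only that $m_0\le(\log d)/\sqrt d$ with probability tending to one. When $r$ is even, they therefore apply to both $v$ and $-v$.

### 2.3 Previous work

In the limit of many noise samples, Chehab et al. (2022) found that the variance-optimal noise is the data density times a norm of the Fisher score. Chehab et al. (2023) extended this to unnormalized models, and Olmin et al. (2024) argued for using the current model as noise. Liu et al. (2022) and Lee et al. (2023) showed that a noise far from the data can make optimization or estimation exponentially hard. Our results concern mismatch that helps.

Ben Arous et al. (2021) identified the $d^{k-1}$ search time of online SGD with small steps, and our upper bounds use their decomposition into drift and martingale. Barzilai and Shamir (2026) prove related lower bounds for standard SGD in supervised models. Smoothing the loss lowers the exponent to $k/2$ (Damian et al., 2023). Ricci et al. (2025) carried both results over to the data model used here. Statistical-query and low-degree bounds suggest that roughly $d^{k/2}$ samples are necessary for any efficient method (Diakonikolas et al., 2017; Dudeja and Hsu, 2024).

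The usefulness of the sample norm is also known. It underlies the fourth-order method of Cardoso (1989) and partial-trace estimators (Hopkins et al., 2016). Closest to our mechanism, Joshi et al. (2025) show that the norm is what separates fast from slow algorithms in single-index regression.

Thus neither the exponent $k/2$ nor the role of the norm is new. Our contribution is to show that the noise alone controls this exponent, with the loss and the algorithm unchanged, and to solve the resulting design problem with matching constants. Our lower bounds use no hardness assumption and no restriction on step sizes.

## 3 Optimizing the noise for speed

### 3.1 Optimization within the Gaussian family

Fix $\nu>0$ and take
$$p_n=\mathcal N\big(0,(1-\beta)^{-1}I_d\big).$$
The value $\beta=0$ matches the mean and covariance of the data. We need two one-dimensional conditions.

**(C1)** For standard normal variables $z,z'$ with correlation $m\in[0,1]$,
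$$D_0(m):=\mathbb E\Big[r'(z')\,\frac{\nu f'(z)}{\nu+r(z)}\Big]\ge c\,m^{k-1}.$$

**(C2)** $\displaystyle A:=\mathbb E\Big[\mathrm{He}_{k-2}(z)\,\frac{r(z)}{\nu+r(z)}\Big]\ne0.$

Up to a positive factor, $-D_0$ is the slope in $m$ of the population loss at $\beta=0$. So (C1) says that this loss has no spurious critical point and vanishes to the expected order. Section 3.3 verifies both conditions in an example.

**Theorem 1 (Gaussian noise).** *Let $k\in\{3,4\}$ and assume (C1) and (C2). Fix $\gamma\in[1/2,1)$ and $\varepsilon>0$. For every sufficiently small constant $c_0>0$, the following hold with $|\beta|=c_0d^{-\gamma}$ and $d$ large.*

*(a) If $\beta\kappa A>0$, some step-size schedule succeeds in $C\,d^{1+\gamma(k-2)}(\log d)^a$ steps with probability at least $1-\varepsilon$. Every schedule fails for $c\,d^{1+\gamma(k-2)}(\log d)^a$ steps.*

*(b) If $\beta\kappa A<0$, every schedule fails for $\exp(d^c)$ steps.*

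Over this range, learning slows down as the noise variance approaches that of the data.

The reason lies in the weight $w$ in (1). With $\beta=0$ the mean gradient has size $m^{k-1}$, and initially $m^2\approx1/d$. With $\beta\ne0$ the weight depends on $|x|^2$, which contains the term $(v\cdot x)^2$ wherever $u$ points. This produces a second term in the mean gradient, in which a factor $m^2$ is replaced by $\beta$.

### 3.2 Theory

We now allow any $k\ge3$, and no longer assume (C1) or (C2).

Call a rule **$\delta$-flat** if, at every step and for every $z$, its noise either vanishes for all $Q\in[d/2,2d]$ or is smooth there with
$$\big|\partial_Q^{\,j}\log(p_n/\varphi)\big|\le C\delta^j,\qquad 1\le j\le k.$$
The following noises are $d^{-1}$-flat, for any ratios $\nu_t$:

- the moment-matched Gaussian $\varphi$;
- the current model $p_u$, and any other noise of the form $\varphi(x)q_t(u\cdot x)$;
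- the noise of Chehab et al. (2022, Theorems 1 and 2) evaluated at the current estimate, which here is $p_n\propto p_u\,|f'(z)|\sqrt Q$.

**Theorem 2 (matched noise is slow).** *Online maximum likelihood and every $d^{-1}$-flat rule fail for*
$$c\,d^{k-1}/(\log d)^{2k-4}$$
*steps. For $\gamma\in[1/2,1)$, every $d^{-\gamma}$-flat rule fails for $c\,d^{1+\gamma(k-2)}(\log d)^a$ steps.*

To describe the optimum over all rules, define for $\lambda\ge0$
$$P_\lambda(z,\varrho)=\kappa\sum_{j=0}^{B}\lambda^{2(B-j)}\,\frac{\mathrm{He}_{k-1-2j}(z)\,\mathrm{He}_j(\varrho)}{(k-1-2j)!\;j!},\qquad J(\lambda)=\mathbb E\big[P_\lambda^2\,\mathbf 1\{P_\lambda f'(z)>0\}\big],$$
and set
$$T^*=(2d)^{k/2}\times\begin{cases}\displaystyle\int_0^\infty\frac{\lambda\,d\lambda}{J(\lambda)}&k\text{ odd},\\[3mm]\displaystyle\frac{\log d}{4J(0)}&k\text{ even}.\end{cases}\tag{2}$$
The constants in (2) are finite and positive.

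**Theorem 3 (the optimal noise).** *Fix $\varepsilon>0$.*

*(a) Every rule fails for $(1-\varepsilon)T^*$ steps. If $\nu_t\ge\nu_0$ throughout, for a constant $\nu_0$, it fails for $(1-\varepsilon)(1+\nu_0)T^*$ steps.*

*(b) For large $d$, some rule succeeds in $(1+\varepsilon)T^*$ steps with probability at least $1-\varepsilon$. On all but $\varepsilon T^*$ of these steps, it uses $\nu_t=d^{-k}$ and*
$$p_n^{\mathrm{opt}}(x)\;\propto\;p_u(x)\,\min\Big\{M,\Big(\frac{P_{\lambda_t}(z,\varrho)}{f'(z)}\Big)_+\Big\}.\tag{3}$$
*Here $M$ is a large constant, and the quotient is read as zero where $f'=0$. The schedule $\lambda_t$ is deterministic, and $\lambda_t=0$ for even $k$.*

*(c) For any fixed $\nu>0$, noises of the same form with $\nu_t\equiv\nu$ succeed in $CT^*$ steps with probability at least $1-\varepsilon$.*

*The successful runs in (b), (c) and Theorem 1(a) can be continued so that, for each $t\ge Cd$, the estimate after $t$ further steps satisfies $|u-v|^2\le Cd/t$ with probability at least $1-2\varepsilon$.*

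No condition on the likelihood landscape is needed, and spurious local maxima are allowed. Sampling from (3) requires only a draw of the pair $(z,Q)$ and a uniform direction orthogonal to $u$.

For any budget $T$ between $2T^*$ and $c\,d^{k-1}/(\log d)^{2k-4}$, online NCE can therefore reach the Cramér–Rao order $d/T$, while online maximum likelihood still has squared error at least one.

### 3.3 A worked example

Take the whitened two-cluster source
$$\tfrac12\mathcal N(\alpha,1-\alpha^2)+\tfrac12\mathcal N(-\alpha,1-\alpha^2),\qquad 0<\alpha<1,$$
which is the model of Ricci et al. (2025). It satisfies our assumptions with $k=4$ and $\kappa=-2\alpha^4$. For fixed $\nu$ and small fixed $\alpha$, Supplement E verifies (C1) and shows that $A<0$. The theorems then give the following budgets.

| Method or noise | Steps needed with the best step sizes |
|---|---|
| Maximum likelihood | at least $c\,d^3/\log^4d$ |
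| Matched Gaussian, current model, or plug-in variance-optimal noise | at least $c\,d^3/\log^4d$ |
| Slightly narrow Gaussian, $\beta=-c_0/\sqrt d$ | at least $\exp(d^c)$ |
| Slightly wide Gaussian, $\beta=c_0/\sqrt d$ | of order $d^2\log d$ |
| Optimal noise | $(2+o(1))\,d^2\log d/\kappa^2$ |

The last line holds for every source with $k=4$ and $f'\ne0$ almost everywhere. Indeed, $P_0=\kappa z\varrho$, and symmetry in $\varrho$ gives $J(0)=\kappa^2/2$. The minimal budget then depends on the source only through its kurtosis. Before truncation, the optimal noise is
$$p_n^{\mathrm{opt}}(x)\propto p_u(x)\Big(\frac{\kappa\,z\,(Q-d)}{f'(z)}\Big)_+,$$
which vanishes on a set containing about half of the data.

### 3.4 Optimizing the noise proportion

By Theorem 3(a), balanced classes cost at least twice the optimum. By Theorem 3(c), they cost at most a constant multiple of it. So a fixed proportion affects only the constant, while the noise distribution determines the exponent.

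The exact optimum is reached in the all-data limit. In this model a noise sample has mean gradient zero, because the direction of $y$ is uniform given $(z,Q)$. The noise helps only through its density in the logit, which sets the weight of each data point. During its main phase, the rule of Theorem 3(b) draws no noise point at all, with probability tending to one.

## 4 Discussion

Adaptive and adversarial schemes move the noise towards the best available fit. Theorem 2 shows what this can cost. A noise that follows the current model gives weights that depend only on the feature $u\cdot x$, which is almost useless during the search. A noise with the wrong radial profile makes the weights depend on a statistic that is already correlated with the hidden feature.

Our results have several limits. The model has one hidden direction and a known source density. The algorithm uses each sample once and has no momentum. The lower bounds do not cover noises with further preferred directions, such as those fitted by a separate spectral method. The conclusion about the noise proportion relies on the symmetry of the model. All statements are asymptotic in $d$, and we report no experiments. Full ICA and deep energy models remain open.

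## 5 Conclusion

We optimized the noise of NCE for the total number of samples processed from a random start. In a model with a hidden non-Gaussian direction, we found the minimal budget with its leading constant, and a noise that attains it. The usual matched choices lose a factor $d^{k/2-1}$, up to logarithms. The choice of noise can therefore matter far more than asymptotic variance suggests.

# Supplementary Material

The argument has four parts:

- Write the mean gradient as an inner product with a signal that does not depend on the noise (A).
- Bound the speed of every rule by an exponential supermartingale (B).
- Attain this speed in stages (C).
- Specialize both bounds to Gaussian noise (D and E).

We write $\mathbb E_v$ and $\mathbb E_0$ for expectations under $p_v$ and $\varphi$, and put $\tau=\sqrt{1-m^2}$.

## A The Signal in the Gradient: Proofs

Let $W\sim\mathcal N(0,I_{d+1})$ be independent of $z\sim\mathcal N(0,1)$. For functions of $(z,Q)$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ with $Q=|W|^2$. Note that $W$ has two more coordinates than $y$. Define
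$$s_m(z,Q)=\mathbb E\big[r'(mz+\tau W_1)\,\big|\,z,\ |W|^2=Q\big].$$

The Mehler operator $\mathcal M_mg(z)=\mathbb E[g(mz+\tau W_1)\mid z]$ multiplies $\mathrm{He}_l$ by $m^l$. Hence $\mathcal M_mr^{(i)}=\sum_l\kappa_{i+l}m^l\mathrm{He}_l/l!$. For $i\ge1$ this gives
$$\|\mathcal M_mr^{(i)}\|\le|m|^{(k-i)_+}\|r^{(i)}\|.\tag{4}$$
It also gives, with errors in norm,
$$\mathcal M_mr^{(i)}=\frac{\kappa\,m^{k-i}\,\mathrm{He}_{k-i}}{(k-i)!}+O(|m|^{k-i+1})\quad(1\le i\le k),\qquad \mathcal M_mr^{(k+1)}=\kappa_{k+1}+O(|m|).\tag{5}$$

**Lemma 1.** *(a) If $\|F\|<\infty$, then $\mathbb E_v[F(z,Q)\,v\cdot y]=\tau^2\langle s_m,F\rangle$.*

*(b) There are polynomials $L_j$ such that*
$$s_m=\sum_{j\ge0}\frac{\tau^{2j}}{j!}\,\mathcal M_mr^{(2j+1)}(z)\,L_j(Q).\tag{6}$$
*For fixed $j_0$, the sum over $j\ge j_0$ has norm $O(d^{-j_0/2})$. For fixed $j$, $\|(2d)^{j/2}L_j-\mathrm{He}_j(\varrho)\|\to0$. For smooth $g$ with polynomially bounded derivatives,*
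$$\langle L_j,g\rangle=\mathbb E\,g^{(j)}(\chi^2_{d+1+2j}).\tag{7}$$

*(c) Uniformly for bounded $\lambda=(2d)^{1/4}|m|$, with the error in norm,*
$$(2d)^{B/2}s_m=m^aP_\lambda+\frac{a\,\kappa_{k+1}\mathrm{He}_{B+1}(\varrho)}{(B+1)!\,\sqrt{2d}}+o\big(|m|^a+d^{-1/2}\big).\tag{8}$$

*Proof.* (a) Choose coordinates on $u^\perp$ with $v\cdot y=\tau y_1$. Fix $z$ and put $g(y_1)=r(mz+\tau y_1)$. It suffices to show that, for standard Gaussian $y\in\mathbb R^{d-1}$,
$$\mathbb E[y_1g(y_1)F(|y|^2)]=\mathbb E[g'(W_1)F(|W|^2)].$$
Both sides integrate $F$ against a finite signed measure. For $F(Q)=e^{-tQ/2}$, Gaussian integration by parts shows that both equal $(1+t)^{-(d+1)/2}\,\mathbb E\,g'(W_1/\sqrt{1+t})$. Uniqueness of Laplace transforms gives the claim.

(b) Start from the orthogonal expansion
$$r'(mz+\tau W_1)=\sum_i\frac{\tau^i}{i!}\mathcal M_mr^{(i+1)}(z)\,\mathrm{He}_i(W_1),$$
whose norm is $\|r'\|$. Conditioning on $|W|^2$ replaces $\mathrm{He}_i(W_1)$ by the average of $\mathrm{He}_i(e\cdot W)$ over uniform unit vectors $e$. Odd terms vanish.

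We have $\mathbb E[\mathrm{He}_i(e\cdot W)\mathrm{He}_l(e'\cdot W)]=\mathbf 1_{i=l}\,i!\,(e\cdot e')^i$. So the even terms stay orthogonal, and the squared norm of term $2j$ is multiplied by
$$\mathbb E\,e_1^{2j}=\frac{(2j-1)!!}{(d+1)(d+3)\cdots(d+2j-1)}.$$
This factor decreases in $j$. We obtain (6) and the tail bound with $L_j=\frac{j!}{(2j)!}\mathbb E[\mathrm{He}_{2j}(W_1)\mid Q]$.

The $L_j$ are orthogonal polynomials of degree $j$ with positive leading coefficients, and $(2d)^j\|L_j\|^2\to j!$. The moments of $\varrho$ converge to the standard normal ones. By Gram–Schmidt, the coefficients of $(2d)^{j/2}L_j$ as a polynomial in $\varrho$ converge to those of $\mathrm{He}_j$.

Finally, a Gaussian integral gives $\langle L_j,e^{-tQ/2}\rangle=(-t/2)^j(1+t)^{-(d+1)/2-j}$. Thus $L_j$ times the $\chi^2_{d+1}$ density is $(-1)^j$ times the $j$th derivative of the $\chi^2_{d+1+2j}$ density. Integration by parts gives (7).

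(c) Insert (5) and the limit of $L_j$ into the terms $j\le B$ of (6), using
$$m^{k-1-2j}(2d)^{-j/2}=m^a(2d)^{-B/2}\lambda^{2(B-j)}.$$
If $a=0$, apply the tail bound from $j=B+1$. If $a=1$, the term $j=B+1$ contains $r^{(k+1)}$ and gives the second term of (8). Then apply the tail bound from $j=B+2$. ∎

**Properties of $J$.** The map $s\mapsto s\mathbf 1\{sf'>0\}$ is 1-Lipschitz, so $J$ is continuous. Since $\mathrm{He}_B$ takes both signs, $J(0)>0$. Since $r'$ and $f'$ have the same sign, Cauchy–Schwarz gives
$$\|r'\|\sqrt{J(\lambda)}\ge\mathbb E[P_\lambda r']=\kappa^2\lambda^{2B}/(k-1)!.$$
Hence $J(\lambda)\ge c(1+\lambda^{4B})$, and the constants in (2) are finite and positive.

Put $\Gamma(m)=m^{2a}(2d)^{-B}J((2d)^{1/4}m)$. A change of variables gives
$$\int\frac{2d\,m}{\Gamma(m)}\,dm=(2d)^{k/2}\int\frac{\lambda^{1-2a}}{J(\lambda)}\,d\lambda.\tag{9}$$

Under either $\chi^2_{d-1}$ or $\chi^2_{d+1}$, the variable $\varrho$ tends to a standard normal with all moments. Expectations of polynomially bounded functions that are continuous in $(\lambda,\varrho)$ for each $z$ therefore converge, uniformly for bounded $\lambda$. In particular, (8) gives, for any fixed $X$,
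$$\|s_m\mathbf 1\{s_mf'>0\}\|^2=(1+o(1))\Gamma(m)\quad\text{uniformly for }\frac{\log d}{\sqrt d}\le m\le X(2d)^{-1/4}.\tag{10}$$

**Lemma 2.** *For $\varepsilon\in(0,1/2)$ there is $\iota>0$ with the following property. Let $d$ be large, $|m|\le d^{-1/5}$, and*
$$\mathcal G=\{|z|\le d^{1/10},\ |Q/d-1|\le\iota\}.$$
*On $\mathcal G$, the density of $(z,Q)$ under $p_v$ relative to its law under $\varphi$ lies in $[1-\varepsilon,1+\varepsilon]$. Given $(z,Q)\in\mathcal G$, the direction $y/|y|$ has density at most $C$ relative to the uniform law. Under both distributions, $\mathbb P(\mathcal G^c)\le\exp(-d^{1/6})$.*

*Proof.* The relative density is the average of $r(mz+\tau\sqrt Q\,e_1)$ over unit vectors $e\in\mathbb R^{d-1}$. As $r$ is Lipschitz, on $\mathcal G$ it is within $C\iota+o(1)$ of $\mathbb E\,r(\sqrt d\,e_1)$, which tends to one. The conditional density of the direction is at most $\sup r/(1-\varepsilon)$. The last claim follows from Gaussian and chi-squared tail bounds, since $r$ is bounded. ∎

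## B Lower Bounds on the Budget: Proofs

Condition on the past and consider one step. Put
$$Y=\sqrt{d-1}\,m,\qquad\zeta=\sqrt{d-1}\,\frac{v\cdot y}{|y|},\qquad S=\frac{\eta G\sqrt Q}{\sqrt{1+\eta^2G^2Q}}.$$
The update (1) is exactly
$$Y'=Y\sqrt{1-S^2}+S\zeta.\tag{11}$$
For a uniform direction, $\zeta$ is centered and sub-Gaussian with an absolute constant. Since $r$ is bounded, $\mathbb E\,e^{2|\zeta|}\le C$ for both data and noise points.

For a data point, $S$ is a function of $(z,Q)$. Define
$$H=Se^{-YS^2/2},\qquad V=|S|e^{-YS^2/8},\qquad\mathcal C=\mathbb E_0\big[1-e^{-YS^2/2}\big],\qquad\omega_d=\exp(-d^{1/7}).$$
Since $1-e^{-s}\ge se^{-s/2}$ for $s\ge0$, we have, for $Y>0$,
$$\mathbb E_0H^2\le\mathbb E_0V^2\le2\mathcal C/Y.\tag{12}$$

**Lemma 3 (one step).** *Fix $\varepsilon\in(0,1/2)$. Suppose that $Y\ge\log d$, $m\le d^{-1/5}$ and $d$ is large. For every rule,*
$$\mathbb E\,e^{Y'-Y}\le1+\pi\big(\mathbb E_v[H\zeta]-(1-2\varepsilon)\mathcal C\big)+O(\omega_d),\tag{13}$$
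$$\mathbb E_v[H\zeta]\le\|s_m\mathbf 1\{s_mf'>0\}\|\sqrt{2\mathcal C/Y}.\tag{14}$$
*Let $d^{-1}\le\delta\le d^{-1/2}$ and $\Delta_\delta(m)=m^{k-1}+m^a\delta^B$. For a $\delta$-flat rule, and for maximum likelihood,*
$$\mathbb E_v[H\zeta]\le C\Delta_\delta(m)\sqrt{\mathcal C/Y}+O(\omega_d).\tag{15}$$

*Proof of (13).* By (11), $Y'-Y\le-YS^2/2+S\zeta$. Since $|S|\le1$, we also have $e^{S\zeta}\le1+S\zeta+S^2\zeta^2e^{|\zeta|}$.

For a noise point, the direction is uniform given $(z,Q)$. The conditional expectation of $e^{Y'-Y}$ is then at most $e^{-YS^2/2}(1+CS^2)\le1$.

For a data point in $\mathcal G$, Lemma 2 bounds that conditional expectation by
$$H\,\mathbb E_v[\zeta\mid z,Q]+e^{-YS^2/2}(1+CS^2).$$
Since $se^{-s}\le1-e^{-s}$, the second term is at most $1-(1-2C/Y)(1-e^{-YS^2/2})$. Integrate, using the density bound of Lemma 2. By Cauchy–Schwarz, all terms involving $\mathcal G^c$ are $O(\omega_d)$.

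*Proof of (14).* Put $F=H\sqrt{(d-1)/Q}$. Lemma 1(a) gives $\mathbb E_v[H\zeta]=\tau^2\langle s_m,F\rangle$. The $\chi^2_{d+1}$ density is $Q/(d-1)$ times the $\chi^2_{d-1}$ density, so $\|F\|^2=\mathbb E_0H^2$. Because $\eta,w\ge0$, the function $F$ is zero or has the sign of $f'$. Discard the region where $s_mf'\le0$, then apply Cauchy–Schwarz and (12).

*Proof of (15).* Fix $z$ and consider $Q\in[d/2,2d]$. Either $S$ vanishes identically there, or
$$\log w=\log\sigma\big(\log\nu+\log(p_n/\varphi)-f\big),\qquad\log S^2=\log\sigma\big(\log(\eta^2f'^2)+2\log w+\log Q\big).$$
For maximum likelihood, $\log w=0$ instead. All derivatives of $\log\sigma$ of positive order are bounded. By the chain rule, the $j$th derivative of $\log S^2$ in $Q$ is therefore $O(\delta^j)$ for $1\le j\le k$, uniformly in $\eta$, $\nu$ and $z$.

Now $H=\pm Y^{-1/2}g(\log(YS^2))$ with $g(s)=\exp(s/2-e^s/2)$, and $|g^{(j)}(s)|\le C\exp(s/2-e^s/8)$. Hence $|\partial_Q^jH|\le C\delta^jV$.

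Take a smooth cutoff $\chi(Q/d)$ that is supported in $[d/2,2d]$ and equals one on $[3d/4,3d/2]$. Then $\|F-F\chi\|=O(\omega_d)$ and $|\partial_Q^j(F\chi)|\le C\delta^jV$. On the support, the $\chi^2_{d+1+2j}$ density is at most $C$ times the $\chi^2_{d-1}$ density.

Apply (4) and (7) to the terms $j<k$ of (6), and the tail bound to the rest. This gives
$$|\langle s_m,F\chi\rangle|\le C\Big(\sum_{j<k}m^{(k-1-2j)_+}\delta^j+d^{-k/2}\Big)(\mathbb E_0V^2)^{1/2}.$$
Since $m\ge d^{-1/2}\ge\delta\ge d^{-1}$, the bracket is $O(\Delta_\delta(m))$. Conclude by (12). ∎

**Lemma 4 (moving barrier).** *Fix $\varepsilon'\in(0,1/2]$. Let $(2k/\varepsilon')\log d\le b_0\le\bar b$, and let $R\ge0$ be a deterministic function. Suppose that, for all $b\in[b_0,\bar b]$,*
$$\mathbb E\,e^{Y'-Y}\le1+R(b)+O(\omega_d)\qquad\text{whenever }(1-\varepsilon')b\le Y\le b.$$
*Set $b_{t+1}=b_t+R(b_t)$. If $b_T\le\bar b$, then*
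$$\mathbb P(Y_t\ge b_t\text{ for some }t\le T)\le o(1)+CT(e^{-\varepsilon'b_0}+\omega_d).$$

*Proof.* With probability $1-o(1)$, we have $Y_0\le\log d$ and hence $e^{Y_0-b_0}=o(1)$. Stop the process $Z_t=e^{Y_t-b_t}$ when it first reaches one.

Before that time, if $Y_t\ge(1-\varepsilon')b_t$, the hypothesis bounds the conditional mean of $Z_{t+1}$ by $Z_t+O(\omega_d)$. Otherwise, (11) gives $Y_{t+1}\le(1-\varepsilon')b_t+|\zeta|$, so that mean is at most $Ce^{-\varepsilon'b_0}$. Sum over $t$ and apply Markov's inequality. ∎

For $T\le d^k$, the bound in Lemma 4 tends to zero. In the next two proofs, $R(b)=o(b)$, and $R$ changes by a factor $1+o(1)$ over one step of the barrier. The barrier therefore takes $(1+o(1))\int_{b_0}^{\bar b}db/R(b)$ steps to reach $\bar b$. We take $b_0=(2k/\varepsilon')\log d$ in both.

**Proof of Theorem 3(a).** Allow $\nu_0=0$. Fix $X$ and put $\bar b=X(2d)^{-1/4}\sqrt{d-1}$. Combine (13), (14) and (10), and maximize over $\mathcal C\ge0$:
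$$\mathbb E\,e^{Y'-Y}\le1+\frac{(1+o(1))\,\Gamma(m)}{2(1-2\varepsilon)(1+\nu_0)Y}+O(\omega_d).$$
The function $J$ is positive and uniformly continuous on $[0,X]$. So for small $\varepsilon$, and then small $\varepsilon'$, Lemma 4 applies with
$$R(b)=\frac{(1+4\varepsilon)\,\Gamma(b/\sqrt{d-1})}{2(1+\nu_0)b}.$$
By (9), the barrier reaches $\bar b$ after
$$(1+o(1))\frac{1+\nu_0}{1+4\varepsilon}\,(2d)^{k/2}\int_{d^{-1/4+o(1)}}^X\frac{\lambda^{1-2a}}{J(\lambda)}\,d\lambda$$
steps. Until then, $m_t\le X(2d)^{-1/4}<1/2$ with probability tending to one.

For even $k$, the integral is $(1+o(1))\log d/(4J(0))$. For odd $k$, it approaches the integral in (2) as $X$ grows. Since $\varepsilon$ and $X$ are arbitrary, the claim follows. ∎

**Proof of Theorem 2.** By (13) and (15), Lemma 4 applies with $\varepsilon'=1/2$ and $R(b)=C\Delta_\delta(b/\sqrt{d-1})^2/b$. Put $\mu_0=b_0/\sqrt{d-1}$. For $2\mu_0\le\mu_1\le d^{-1/5}$, the rule thus fails for
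$$c\,d\int_{\mu_0}^{\mu_1}\frac{m\,dm}{\Delta_\delta(m)^2}$$
steps.

For $\delta=1/d$, take $\mu_1=2\mu_0$. The expression has order $d\mu_0^{4-2k}\asymp d^{k-1}/(\log d)^{2k-4}$.

For $\delta=d^{-\gamma}$, take $\mu_1=\sqrt\delta$. Then $\Delta_\delta(m)\le2m^a\delta^B$ on the range of integration, and the expression has order $d\,\delta^{2-k}(\log d)^a$. ∎

## C Attaining the Optimal Budget: Proofs

In this section and the next, $|G|\le C(1+|z|)$, and the density of a sample relative to $\varphi$ is bounded in $L^2(\varphi)$. Expectations include the random choice between data and noise. Noise points have mean gradient zero, so Lemma 1(a) gives
$$\mathbb E[G\,v\cdot y]=\pi\tau^2\langle s_m,wf'\rangle.$$

The new overlap is $m'=(m+\eta G\,v\cdot y)(1+\eta^2G^2Q)^{-1/2}$. Use $1-s/2\le(1+s)^{-1/2}\le1$, and bound moments by Cauchy–Schwarz. For $\eta=O(1/d)$, this gives
$$\mathbb E[m'-m]\ge\eta\,\mathbb E[G\,v\cdot y]-\tfrac12|m|\eta^2\,\mathbb E[G^2Q]-C\eta^3d,\qquad\mathbb E(m'-m)^2\le C\eta^2.\tag{16}$$

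**Lemma 5 (one stage).** *Let $0\le\mu<\mu'$, $h\ge c/\sqrt d$ and $\bar m=\mu'+2h<1$. Suppose that, for $m\in[\mu-h,\bar m]$,*
$$\mathbb E[G\,v\cdot y]\ge D>0,\qquad\mathbb E[G^2Q]\le Ud,$$
*where $U\ge c$ and $D\le C\bar m$. Fix $\theta\in(0,1]$ and use the step size $\eta=\theta D/(Ud\bar m)$. From any start with $m\ge\mu$, the overlap is at least $\mu'$ after a deterministic number*
$$N=(1+o(1))\,\frac{2Ud\,\bar m\,(\mu'-\mu+h)}{\theta D^2}$$
*of steps, except with probability $C\theta/(dh^2)$.*

*Proof.* We have $\eta=O(1/d)=o(\bar m)$. By (16), the drift on $[\mu-h,\bar m]$ is at least $g=(1-o(1))\theta D^2/(2Ud\bar m)$. Everywhere else it is at least $-C\eta\ge-h$.

Take $N=\lceil(\mu'-\mu+h)/g\rceil$, and let $\xi_t$ be the martingale part of $m_t$. By Kolmogorov's inequality, $\max_{t\le N}|\xi_t|\le h/2$ except with probability $CN\eta^2/h^2\le C\theta/(dh^2)$.

On that event, $m_t-\xi_t$ increases by at least $g$ whenever it lies in $[\mu,\mu'+3h/2]$, and it never decreases by more than $h$. Induction gives $m_t-\xi_t\ge\min\{\mu+gt,\ \mu'+h/2\}$. Hence $m_N\ge\mu'$. ∎

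A *doubling stage* is one with $\mu'=\min\{2\mu,1/2\}$ and $h=\mu/4$.

**Proof of Theorem 3(b) and (c).** There are three phases. The first and last use a fixed ratio $\nu$, taken to be one for part (b). The middle phase runs from $\mu_-$ to $\mu_+=X(2d)^{-1/4}$.

- For odd $k$, we take $\mu_-=\lambda_-(2d)^{-1/4}$, with $\lambda_-$ small and $X$ large.
- For even $k$, we take $\mu_-=K/\sqrt d$, with $X$ small and $K$ large.

*Phase 1: reaching $\mu_-$.* Let the noise be $p_u$ conditioned on
$$\mathcal A=\{P_0f'>0,\ \ \kappa_{k+1}\mathrm{He}_{B+1}(\varrho)f'\ge0\}.$$
The zeros of $\mathrm{He}_B$ and $\mathrm{He}_{B+1}$ interlace and $B\ge1$, so this pair takes all four sign patterns. Hence $\mathcal A$ has probability bounded away from zero. The weight $w$ is constant and bounded below on $\mathcal A$, and zero elsewhere.

For odd $k$, (8) gives $\langle s_m,wf'\rangle\ge cd^{-B/2}$ for $|m|\le3\mu_-$, provided $\lambda_-$ is small. Use one stage with $\mu=0$, $\mu'=h=\mu_-$ and $\theta=1$. It takes at most $C\lambda_-^2d^{k/2}$ steps, with $C$ independent of $\lambda_-$, and fails with probability $o(1)$.

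For even $k$, we have $m_0\ge\varepsilon/\sqrt d$ with probability at least $1-\varepsilon$. The second term of (8) contributes nonnegatively on $\mathcal A$. Hence $\langle s_m,wf'\rangle\ge cmd^{-B/2}$ for $\varepsilon/(2\sqrt d)\le m\le3\mu_-$. Doubling stages reach $\mu_-$ in $O(d^{k/2})=o(T^*)$ steps. Their failure probabilities sum to at most $C\theta/\varepsilon^2$, which is below $\varepsilon$ for small $\theta$.

*Phase 2: from $\mu_-$ to $\mu_+$.* Use stages with $\mu'=(1+\varepsilon')\mu$ and $h=\varepsilon'^2\mu$. In a stage starting at $\mu$, use the noise (3), with $\lambda=(2d)^{1/4}\mu$ for odd $k$ and $\lambda=0$ for even $k$. Write it as $p_n=p_u\Psi_\lambda/Z_\lambda$, where $\Psi_\lambda$ is the minimum in (3).

Put $F_\lambda=f'\Psi_\lambda$. Then $\mathbb EF_\lambda^2\le J(\lambda)$. As $M\to\infty$, $\mathbb E[P_\lambda F_\lambda]$ increases to $J(\lambda)$, uniformly on $[0,2X]$ by Dini's theorem. For fixed $M$, the normalizer $Z_\lambda$ is bounded above and away from zero.

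For part (b), take $\nu=d^{-k}$. The probability of drawing any noise point in $2T^*$ steps tends to zero, so we may analyze the run fed with data only. Multiplying $G$ by $Z_\lambda/\nu$ and dividing $\eta$ by the same factor leaves (1) unchanged. After this rescaling,
$$G=\frac{F_\lambda}{1+\nu\Psi_\lambda/Z_\lambda}=(1+o(1))F_\lambda.$$

Choose $X$ first, then $M$ large, $\varepsilon'$ small, and finally $K$ large. By (8) and Lemma 2, the hypotheses of Lemma 5 hold with
$$D=(1-\varepsilon)\mu^a(2d)^{-B/2}J(\lambda),\qquad U=(1+\varepsilon)J(\lambda).$$
For even $k$, this uses that $X$ is small, to replace the polynomial in (8) by $P_0$. It also uses that $K$ is large, to absorb the second term of (8).

With $\theta=1$, the stage takes
$$(1+O(\varepsilon))\,\frac{2d\,\mu\,(\mu'-\mu)}{\Gamma(\mu)}$$
steps. These terms form a Riemann sum for (9), so their total is at most $(1+O(\varepsilon))T^*$. The failure probabilities sum to at most $C/(d\mu_-^2)$, with $C$ independent of $K$. This is $o(1)$ for odd $k$, and below $\varepsilon$ for even $k$ when $K$ is large.

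For part (c), the weight $w=\nu\Psi_\lambda/(Z_\lambda+\nu\Psi_\lambda)$ is at least $c\Psi_\lambda$ and is supported where $P_\lambda f'>0$. The same argument therefore applies with $D=c\mu^ad^{-B/2}$ and $U=C$, and the phase takes $O(T^*)$ steps.

*Phase 3: from $\mu_+$ to $1/2$.* Choose $c_1>0$ with $c_1\sup r\le1/2$ and $2c_1\mathbb Er^2<\nu$. Set
$$\frac{\nu p_n}{\varphi}=\frac{c_1r(z)^2}{1-c_1r(z)}\qquad\text{for }|z|\le z_0.$$
For $|z|>z_0$, let this ratio be the constant that normalizes $p_n$. Then $wf'=c_1r'$ for $|z|\le z_0$, and $w$ does not depend on $Q$. By (4), for large $z_0$ and all $m\in[0,1]$,
$$\langle s_m,wf'\rangle\ge c_1\sum_l\frac{\kappa_{l+1}^2m^l}{l!}-m^{k-1}\|r'\|\,\|f'\mathbf 1_{|z|>z_0}\|\ge c\,m^{k-1}.\tag{17}$$
A doubling stage from $\mu$ therefore takes at most $Cd\mu^{4-2k}$ steps. The total is at most
$$Cd\mu_+^{4-2k}\le C'X^{4-2k}d^{k/2},$$
and the failure probability is $o(1)$. This cost is $o(T^*)$ for even $k$. For odd $k$, it is an arbitrarily small fraction of $T^*$ when $X$ is large.

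Adding the three phases and rescaling $\varepsilon$ proves (b) and (c).

*Final accuracy.* Keep any noise satisfying the conclusion of (17). One further stage of $O(d)$ steps reaches $m\ge1-\varepsilon/4$, with failure probability $o(1)$. Restart the clock and put $e_t=1-m_t$. While $m_t\ge1/4$, (16) gives
$$\mathbb E[e_{t+1}\mid\text{past}]\le(1-c\eta_t)e_t+Cd\eta_t^2.$$
Take $\eta_t=2/(c(t+t_0))$, with $t_0$ a large multiple of $d$. The process $e_t+Cd\sum_{s\ge t}\eta_s^2$, stopped when $m_t<1/4$, is a nonnegative supermartingale. So the overlap ever falls below $1/4$ with probability at most $\varepsilon/2$.

Induction gives $\mathbb E[e_t;\ \text{no such fall by time }t]\le C'd/(t+t_0)$. Since $|u_t-v|^2=2e_t$, Markov's inequality finishes the proof. ∎

## D Gaussian Noise: Proof of Theorem 1

Here $B=1$ and $k=a+3$. The log-ratio
$$\ell=\log(p_n/\varphi)=\tfrac\beta2(z^2+Q)+\tfrac d2\log(1-\beta)$$
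shows that the rule is $d^{-\gamma}$-flat. The lower bound in (a) is thus part of Theorem 2. Also, $\mathbb E_0(p_n/\varphi)^2=(1+\beta^2/(1-2\beta))^{d/2}\le C$, so Section C applies.

**The mean gradient.** Let $F=wf'=f'\sigma(\log\nu-f+\ell)$. For $j\le3$ and $Q\sim\chi^2_{d+1+2j}$, we have $\mathbb E[|\ell|\mid z]\le Cc_0(1+z^2)$. By (7), integrating $L_jF$ over $Q$ gives
$$(\beta/2)^j\big(f'\sigma^{(j)}(\log\nu-f)+O(c_0)\big),$$
with the error in norm.

Moreover, $f'\sigma'(\log\nu-f)$ is the derivative of $r/(\nu+r)$. By Gaussian integration by parts, its inner product with $\mathrm{He}_a$ equals $A$.

Insert these facts into (6), using (4) and (5). The terms $j=2,3$ contribute $O(\beta^2)$, and the tail contributes $O(d^{-2})=o(\beta^2)$. Hence, for $|m|\le1$,
$$\langle s_m,F\rangle=D_0(m)+\tfrac12\beta\kappa A\,m^a+O\Big((c_0+\sqrt{|\beta|})\big(|m|^{a+2}+|\beta||m|^a\big)+\beta^2\Big).\tag{18}$$
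We used $|\beta||m|^{a+1}\le\sqrt{|\beta|}\,(|m|^{a+2}+|\beta||m|^a)$. The implied constant does not depend on $c_0$. The function $D_0$ is defined by the same formula for negative $m$, and $|D_0(m)|\le C|m|^{a+2}$ by (4).

**The right sign.** Suppose $\beta\kappa A>0$, and take $c_0$ small relative to $\varepsilon$. By (C1) and (18),
$$\langle s_m,F\rangle\ge c\,(m^{k-1}+|\beta|m^a)\qquad\text{for }\varepsilon/(2\sqrt d)\le m\le1.$$

For $k=3$, (18) also gives $\langle s_m,F\rangle\ge c|\beta|$ for $|m|\le c\sqrt{|\beta|}$. One stage from $\mu=0$, as in Phase 1, reaches a constant multiple of $\sqrt{|\beta|}$ in $O(d/|\beta|)$ steps. It fails with probability $O(1/(d|\beta|))=o(1)$.

For $k=4$, use $O(\log d)$ doubling stages from $\varepsilon/\sqrt d$ to $\sqrt{|\beta|}$, with $D=c|\beta|\mu$ and a small constant $\theta$. Each takes $O(d/\beta^2)$ steps. Their failure probabilities sum to at most $C\theta/\varepsilon^2\le\varepsilon$.

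In both cases, the doubling stages of Phase 3 then apply with the Gaussian noise and cost $O(d|\beta|^{2-k})$ steps. The final-accuracy argument also applies, since it uses the drift bound only for $m\ge1/4$. Rescaling $\varepsilon$ proves (a).

**The wrong sign.** Suppose $\beta\kappa A<0$. Put $\mu=c_2\sqrt{|\beta|}$ with $c_2$ small, and $\Delta=|\beta|\mu^a$. For $m\in[\mu/2,\mu]$, (18) gives $\langle s_m,F\rangle\le-c\Delta$. We claim that, on this interval and for every $\eta\ge0$,
$$\mathbb E_v[H\zeta]\le\mathcal C/2+O(\omega_d).\tag{19}$$

If $\mathcal C\ge C_1\Delta^2/Y$ for a large constant $C_1$, this follows from (15). Suppose instead that $\mathcal C<C_1\Delta^2/Y$.

Consider the event that $|\varrho|\le1$ and $z$ lies in a fixed compact interval on which $f'\ne0$. It has probability at least $c$, and $|F|\sqrt Q\ge c\sqrt d$ on it. Hence $\mathcal C\ge c\min\{1,Y\eta^2d\}$, which forces $\eta^2d\le C\Delta^2/Y^2$.

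Put $\psi=\eta F\sqrt Q$. Then $|H-\psi|\le Y|\psi|^3$, so Lemma 1(a) gives
$$\mathbb E_v[H\zeta]\le\eta\sqrt{d-1}\,\tau^2\langle s_m,F\rangle+CY\eta^3d^{3/2}\le\eta\sqrt d\,\big(-c\Delta+C\Delta^2/Y\big)\le0.$$
This proves (19).

By (13) with $\varepsilon=1/4$, Lemma 4 now applies with $R=0$, $\varepsilon'=1/2$ and
$$b_0=\bar b=\mu\sqrt{d-1}\asymp d^{(1-\gamma)/2}.$$
Its bound tends to zero for $T=\exp(d^c)$ when $c$ is small. This proves (b). ∎

## E The Two-Cluster Example: Verification

For the source in Section 3.3,
$$f(z)=-\tfrac12\log(1-\alpha^2)-\frac{\alpha^2(z^2+1)}{2(1-\alpha^2)}+\log\cosh\frac{\alpha z}{1-\alpha^2}.$$
The function $r$ is a sum of two Gaussian bumps, with $\sup r\le\sqrt{e/(1-\alpha^2)}$, and $f'$ grows at most linearly. So the standing assumptions hold.

Put $t=-\alpha^4/12$. Expanding $\log\cosh$ gives $f=t\,\mathrm{He}_4+O(\alpha^6(1+z^6))$, and the same expansion holds after one differentiation. Since $r$ is uniformly bounded as $\alpha\to0$, it follows that, in every Gaussian $L^p$ with $p<\infty$,
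$$r-1=t\,\mathrm{He}_4+o(t),\qquad r'=t\,\mathrm{He}_4'+o(t),\qquad\frac{\nu f'}{\nu+r}=\frac{\nu}{1+\nu}\,r'+o(t).$$
By (4), uniformly for $m\in[0,1]$,
$$D_0(m)=\frac{\nu}{1+\nu}\langle\mathcal M_mr',r'\rangle+o(t^2)\,m^3\ge c\,t^2m^3.$$
This is (C1).

For (C2), expand $r/(\nu+r)$ to second order at $r=1$. The constant and linear terms are orthogonal to $\mathrm{He}_2$, so
$$A=-\frac{\nu\,t^2}{(1+\nu)^3}\,\mathbb E[\mathrm{He}_2\mathrm{He}_4^2]+o(t^2)=-\frac{192\,\nu\,t^2}{(1+\nu)^3}+o(t^2).$$
Thus $A<0$ for small $\alpha$. Since also $\kappa<0$, the favourable sign is $\beta>0$. ∎
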